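# Solvability Implies Lipschitz Stability for Smooth Strongly Convex Systems, with Applications to Minkowski Differences and Approximate Weak Solution Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an arbitrary family of inequalities in a Hilbert space that are uniformly strongly convex in the unknown and satisfy uniform smoothness bounds in a Hilbert parameter. We prove that if the system is solvable for every parameter in an open set, then its solution set is locally Lipschitz, and every solution lies on a local Lipschitz selection. No Slater point or other constraint qualification is required. The constants depend neither on the dimensions nor on the number of inequalities. The same method shows that the Minkowski difference of two $C^{1,1}$ families of strongly convex sets is locally Lipschitz on the interior of its domain, and so is the associated nonlinear scalarization. In normed spaces, for a fixed $p$-uniformly convex set and points moving with smoothness of order $k\in[1,2]$, we obtain the sharp Hölder exponent $k/p$. We deduce two Lipschitz theorems for approximate solutions of set optimization problems under the Minkowski-difference order. The first concerns convex problems with $C^{1,1}$ strongly convex values whose comparability does not depend on the parameter. The second concerns strongly convex, smoothly perturbed objectives on a fixed feasible set, and it holds uniformly down to exact solutions.

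*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C31.

*Key words and phrases.* set optimization; Minkowski difference; nonlinear scalarization; constraint qualification; Lipschitz selection.

## 1. Introduction

In set optimization a decision produces a set of outcomes, and decisions are ranked by an order relation between these sets. Karaman et al. [10] built partial orders from the Minkowski difference $A\dot-B$, which consists of the translations that carry $B$ into $A$. Gupta and Srivastava [7] introduced the corresponding approximate weak solutions, and Zhang and Xu [18] studied continuity and convexity of the corresponding scalarization. For approximate solutions in set optimization under perturbations of both the feasible set and the objective, see also Han and Li [8].

Preechasilp and Wangkeeree [15] took up the quantitative theory for the Minkowski-difference order. They assume that the relevant differences are nonempty, and they state Hölder estimates for the scalarization and Lipschitz estimates for approximate solutions. Their nonemptiness assumption on the objective, and their metric on sets, require containment in both directions. This forces the sets involved to be translates of one another (Remark 2.1). For sets that change shape, a basic question remains: *can nonemptiness of $A(\mu)\dot-B(\mu)$, without an interior point, give Lipschitz dependence on $\mu$?*

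The difference is the solution set of a convex system, usually an infinite one, so this is a question about stability without Slater's condition. The classical Lipschitz theorems use a constraint qualification, a convex graph, or polyhedral structure [4, 9, 17]. Constant rank conditions are a substitute for finite systems [13]. A constraint qualification is in fact necessary when all right-hand sides may be perturbed [4], so any further result must exploit the way the parameter enters.

The closest earlier result known to us is due to Balashov and Repovš [2, Theorem 3.1]. It gives a modulus of continuity for the nonempty intersection of two convex-valued maps, one of which has uniformly convex values. For Lipschitz maps with strongly convex values the resulting Hölder exponent is $1/2$, and this is optimal under their assumptions. See also [14] for strongly convex sets and their differences.

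We show that second-order control in the parameter raises the exponent to $1$, for arbitrarily many constraints. There are three contributions.

First, for uniformly strongly convex systems satisfying a one-sided second-order bound, solvability on an open set of parameters implies local Lipschitz stability (Theorems 3.1 and 3.2). Every solution then lies on a Lipschitz selection with the same constant. In the global version this constant is optimal. The selection statement does not follow from Lipschitz continuity of the sets, since the general Lipschitz selection of convex sets, the Steiner point, has a constant that grows with the dimension [3].

Second, we answer the question above for $C^{1,1}$ families of strongly convex sets in Hilbert space (Theorem 4.1). Without strong convexity the scalarization can be discontinuous. In normed spaces we find the sharp Hölder exponent for a fixed uniformly convex set, together with a converse for strictly convex balls (Theorem 4.2).

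Third, we obtain Lipschitz estimates for approximate solution maps whose values $F(x,\mu)$ change shape. Theorem 5.1 treats convex problems with $C^{1,1}$ strongly convex values. It assumes that comparability of values is independent of the parameter and that perturbations of the feasible set respect shapes. Theorem 5.2 treats strongly convex, smoothly perturbed objectives on a fixed feasible set. It needs no comparability assumption, and its constant stays bounded as the tolerance tends to zero.

The model for Theorem 3.1 is the single inequality $x^2\le s(\mu)$, for which it reduces to Glaeser's inequality [6]. Its proof follows chords of the graph, as in Robinson's theorem on convex multifunctions [17], although here the graph is not convex. The selection argument ends with the compactness step familiar from Kirszbraun's theorem [11]. After Minty's change of variables, our constraint functions are convex functions minus the duality product. This relates the selection statement to [5, 12, 16], whose results we do not use. Lemma 5.1 adapts the scalar argument of Attouch and Wets [1].

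Section 2 fixes the notation. Section 3 treats inequality systems, Section 4 treats Minkowski differences and the scalarization, and Section 5 treats approximate solution maps.

## 2. Preliminaries

All spaces are real. We write $\mathbb B$ for the closed unit ball, $\mathcal H$ for the Hausdorff distance, and $t_+=\max\{t,0\}$. For points $z_0,z_1$ and $\theta\in[0,1]$, put $z_\theta=(1-\theta)z_0+\theta z_1$.

Let $Y\ne\{0\}$ be a normed space, and let $C\subset Y$ be a pointed convex cone containing $0$ with nonempty interior. Fix $e\in\operatorname{int}C$ and $r_e>0$ with $e+r_e\mathbb B\subset C$. For nonempty bounded sets $A,B\subset Y$, put
$$A\dot-B=\{t\in Y:t+B\subset A\}.$$
Following [10], write $A\preceq B$ if $A\dot-B$ meets $-C$, and $A\prec B$ if it meets $-\operatorname{int}C$. This is the $m_2$-order. It is transitive and compatible with sums and positive multiples.

The function $\varphi_e(t)=\inf\{s:se-t\in C\}$ is sublinear and $r_e^{-1}$-Lipschitz. Moreover, $\varphi_e(t)<s$ exactly when $se-t\in\operatorname{int}C$. The scalarization of [10] is
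$$I(A,B):=\inf\{s:A\preceq se+B\}=\inf\{\varphi_e(t):t\in A\dot-B\}\in(-\infty,+\infty].\tag{2.1}$$
Since $(A_1\dot-A_2)+(A_2\dot-A_3)\subset A_1\dot-A_3$, we have
$$I(A_1,A_3)\le I(A_1,A_2)+I(A_2,A_3).\tag{2.2}$$
As in [15], set $G_e(A,B)=\max\{I(A,B),I(B,A)\}$.

**Remark 2.1.** A bounded set $A$ satisfies $A\dot-A=\{0\}$. If $t+B\subset A$ and $t'+A\subset B$, then $t+t'=0$, and hence $A=t+B$. Thus $G_e(A,B)$ is finite only when $A$ and $B$ are translates.

Let $F:K\rightrightarrows Y$ have nonempty bounded values, and let $\varepsilon\ge0$. We use the solution concepts of [7].

- The set $S^w(\varepsilon)$ consists of the $x\in K$ for which no $y\in K$ satisfies $F(y)+\varepsilon e\prec F(x)$.
- The set $S(\varepsilon)$ consists of the $x\in K$ for which no $y\in K$ with $F(y)\ne F(x)$ satisfies $F(y)+\varepsilon e\preceq F(x)$.

Define the gap function
$$\psi(x)=\sup_{y\in K}\big(-I(F(y),F(x))\big)=\sup\{s:F(y)+se\preceq F(x)\text{ for some }y\in K\}.$$
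The definitions and (2.1) give
$$\{\psi<\varepsilon\}\subset S(\varepsilon)\subset S^w(\varepsilon)=\{\psi\le\varepsilon\}.\tag{2.3}$$
When $K$ is convex, $F$ is called *$m_2$-convex* if $F(x_\theta)\preceq(1-\theta)F(x_0)+\theta F(x_1)$ for all $x_0,x_1\in K$ and $\theta\in[0,1]$.

Unless stated otherwise, $P$ is a Hilbert space of parameters and $\Omega\subset P$ is open and convex. We fix a nonempty closed convex set $U$ and a number $d\in(0,\infty]$ such that
$$\operatorname{dist}(\mu,U)<d\quad\Longrightarrow\quad\mu\in\Omega.$$

We shall use the following standard error bound.

**Lemma 2.1.** *Let $X$ be a Hilbert space. Let $f:X\to(-\infty,+\infty]$ be lower semicontinuous (lsc), with $f-\|\cdot\|^2$ convex. If $Z=\{f\le0\}$ is nonempty, then $\operatorname{dist}(x,Z)^2\le f(x)_+$ for every $x\in X$.*

*Proof.* Assume $0<f(x)<\infty$, and let $y$ be the projection of $x$ onto the closed convex set $Z$. For $0<\theta<1$, the point $y+\theta(x-y)$ lies outside $Z$. Hence
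$$0<f(y+\theta(x-y))\le\theta f(x)-\theta(1-\theta)\|x-y\|^2.$$
Divide by $\theta$ and let $\theta\downarrow0$. ∎

## 3. Lipschitz properties of solvable strongly convex systems

In this section $X$ is a Hilbert space. We begin with systems that are solvable for every parameter.

**Theorem 3.1.** *Let $L>0$, and let $G:P\times X\to(-\infty,+\infty]$ be lsc. Assume that*

*(i) $G(\mu,x)-\|x\|^2+L^2\|\mu\|^2$ is convex on $P\times X$;*

*(ii) $D(\mu):=\{x:G(\mu,x)\le0\}$ is nonempty for every $\mu\in P$.*

*Then:*

*(a) $\mathcal H(D(\mu),D(\mu'))\le L\|\mu-\mu'\|$ for all $\mu,\mu'\in P$.*

*(b) Every $L$-Lipschitz selection of $D$ on a subset of $P$ extends to an $L$-Lipschitz selection on $P$. In particular, such a selection passes through every point of the graph of $D$.*

*Proof.* Assumption (i) says that, for $z_i=(\mu_i,x_i)$ and $0<\theta<1$,
$$G(z_\theta)\le(1-\theta)G(z_0)+\theta G(z_1)-\theta(1-\theta)\big(\|x_1-x_0\|^2-L^2\|\mu_1-\mu_0\|^2\big).\tag{3.1}$$

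*Step 1: growth.* The function in (i) is proper, lsc and convex, so it has a continuous affine minorant. Completing squares gives
$$G(\mu,x)\ge\|x-\bar x\|^2-L^2\|\mu-\bar\mu\|^2-c$$
for some $\bar x,\bar\mu$ and $c\ge0$. Consequently there is a constant $c'$ such that
$$\|x\|\le L\|\mu\|+c'\qquad\text{whenever }x\in D(\mu).\tag{3.2}$$
In particular, each $D(\mu)$ is closed, convex and bounded.

*Step 2: comparison of scales.* Fix $x_0\in D(\mu_0)$ and a unit vector $v\in P$. Put
$$\sigma(s)=\frac{\operatorname{dist}(x_0,D(\mu_0+sv))}{s},\qquad s>0.$$
We claim that
$$\sigma(\theta s)\le\max\{\sigma(s),\,L/\sqrt\theta\}\qquad(0<\theta<1).\tag{3.3}$$
Let $x_1$ be the point of $D(\mu_0+sv)$ nearest to $x_0$. By (3.1),
$$G(\mu_0+\theta sv,x_\theta)\le\theta(1-\theta)s^2\big(L^2-\sigma(s)^2\big).$$
The set $D(\mu_0+\theta sv)$ is nonempty, so Lemma 2.1 bounds its distance from $x_\theta$. Since $\|x_\theta-x_0\|=\theta s\,\sigma(s)$, we obtain
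$$\sigma(\theta s)\le\sigma(s)+\sqrt{\frac{1-\theta}{\theta}}\,\sqrt{\big(L^2-\sigma(s)^2\big)_+}.$$
If $\sigma(s)\ge L$, the right side equals $\sigma(s)$. Otherwise the Cauchy–Schwarz inequality bounds it by $L/\sqrt\theta$. This proves (3.3).

*Step 3: proof of (a).* Iterating (3.3) gives
$$\sigma(s)\le\max\{\sigma(\theta^{-n}s),\,L/\sqrt\theta\}\qquad(n\ge1).$$
By (3.2), $\limsup_{r\to\infty}\sigma(r)\le L$. Let $n\to\infty$, and then let $\theta\uparrow1$. We get $\sigma(s)\le L$ for every $s>0$, which proves (a).

*Step 4: proof of (b).* Let $T$ be an $L$-Lipschitz selection on $E\subset P$. For $\nu\in E$, put
$$Q_\nu(\mu,x)=\|x-T\nu\|^2-L^2\|\mu-\nu\|^2.$$
For finite $E'\subset E$, let $G_{E'}$ be the maximum of $G$ and the functions $Q_\nu$, $\nu\in E'$. It is lsc and satisfies (i). Denote its solution map by $D_{E'}$.

We show by induction on $|E'|$ that $D_{E'}$ has nonempty values. For $E'=\varnothing$ this is (ii). Suppose that it holds for $E'$, and let $\nu\in E$. Since $T$ is an $L$-Lipschitz selection, $T\nu\in D_{E'}(\nu)$. By (a), applied to $G_{E'}$, every set $D_{E'}(\mu)$ contains a point within $L\|\mu-\nu\|$ of $T\nu$. That point belongs to $D_{E'\cup\{\nu\}}(\mu)$.

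For fixed $\mu$, the sets $D_{E'}(\mu)$ are therefore weakly compact and have the finite intersection property. A common point extends $T$ to $E\cup\{\mu\}$. Zorn's lemma completes the proof. ∎

**Remark 3.1.** The conclusion is optimal. If $T:P\to X$ is any $L$-Lipschitz map, then $G=\sup_{\nu\in P}Q_\nu$ satisfies (i) and (ii), and $D(\mu)=\{T\mu\}$. Thus neither a smaller constant nor more regularity can hold in general.

The next lemma reduces solvability on $\Omega$ to solvability on $P$. Given $L>0$ and $\lambda\ge0$, an *$(L,\lambda)$-quadric based at $\nu$* is a function
$$Q(\mu,x)=\|x\|^2+\chi(x)-\langle\xi,\mu-\nu\rangle-L^2\|\mu-\nu\|^2,$$
where $\chi$ is continuous and affine and $\|\xi\|\le\lambda$.

**Lemma 3.1.** *Let $K\subset X$ be closed and convex. Let $\mathcal Q$ be a nonempty family of $(L,\lambda)$-quadrics based at points of $U$. Suppose that for each $\mu\in\Omega$ some $x\in K$ satisfies $Q(\mu,x)\le0$ for all $Q\in\mathcal Q$. Put*
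$$L_d=\max\{L,\sqrt{\lambda/d}\},$$
*and let $\widetilde Q$ be obtained from $Q$ by replacing $L$ with $L_d$. Define $G=\sup_{Q\in\mathcal Q}\widetilde Q$ on $P\times K$, and $G=+\infty$ elsewhere. Then $G$ satisfies the assumptions of Theorem 3.1 with constant $L_d$.*

*Proof.* Lower semicontinuity and (i) are immediate. Since $\widetilde Q\le Q$, the system is solvable for $\mu\in\Omega$.

Let $\mu\notin\Omega$, and let $\mu'$ be its projection onto $U$. Then $\|\mu-\mu'\|\ge d$, and
$$\|\mu-\nu\|^2\ge\|\mu'-\nu\|^2+\|\mu-\mu'\|^2\qquad(\nu\in U).$$
Choose $x$ with $G(\mu',x)\le0$. For every $Q\in\mathcal Q$,
$$\widetilde Q(\mu,x)\le\widetilde Q(\mu',x)+\lambda\|\mu-\mu'\|-L_d^2\|\mu-\mu'\|^2\le0.$$
Hence (ii) holds. ∎

We can now state the local theorem. It also covers the relaxation of the inequalities by a tolerance.

**Theorem 3.2.** *Let $K\subset X$ be closed and convex, and let $\alpha,\beta,\ell>0$. Let $g_j:\Omega\times K\to\mathbb R$, $j\in J$, be any nonempty family of functions. Assume that*

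*(i) each $g_j$ is lsc in $x$ and $\ell$-Lipschitz in $\mu$;*

*(ii) each $g_j(\mu,x)-\alpha\|x\|^2+\beta\|\mu\|^2$ is convex on $\Omega\times K$;*

*(iii) for every $\mu\in\Omega$, some $x\in K$ satisfies $g_j(\mu,x)\le0$ for all $j$.*

*Put $D(\varepsilon,\mu)=\{x\in K:g_j(\mu,x)\le\varepsilon\text{ for all }j\}$. Then, for $\varepsilon,\varepsilon'\ge0$ and $\mu,\mu'\in U$,*
$$\mathcal H\big(D(\varepsilon,\mu),D(\varepsilon',\mu')\big)^2\le\frac{\max\{\beta,\ell/d\}}{\alpha}\,\|\mu-\mu'\|^2+\frac1\alpha\big(\sqrt\varepsilon-\sqrt{\varepsilon'}\big)^2.\tag{3.4}$$
*Through each point of the graph of $D$ over $[0,\infty)\times U$ there passes a selection on $[0,\infty)\times U$ satisfying the same estimate.*

*Proof.* Dividing the $g_j$ and the tolerance by $\alpha$, we may assume $\alpha=1$. Put $L=\sqrt\beta$.

Fix $j\in J$ and $\nu\in U$. The function
$$\phi(\mu,x)=g_j(\mu,x)-\|x\|^2+L^2\|\mu-\nu\|^2$$
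is convex on $\Omega\times K$. On $K$, the lsc convex function $\phi(\nu,\cdot)$ is the supremum of its continuous affine minorants. For such a minorant $\chi$, set
$$w(\mu)=\inf_{x\in K}\big(\phi(\mu,x)-\chi(x)\big).$$
Then $w$ is convex, $0\le w(\nu)<\infty$, and
$$|w(\mu)-w(\nu)|\le\ell\|\mu-\nu\|+L^2\|\mu-\nu\|^2.$$
Thus $w$ has a subgradient $-\xi$ at $\nu$, and $\|\xi\|\le\ell$. It follows that
$$g_j(\mu,x)\ge\|x\|^2+\chi(x)-\langle\xi,\mu-\nu\rangle-L^2\|\mu-\nu\|^2\qquad\text{on }\Omega\times K.$$

Let $\mathcal Q$ consist of all the $(L,\ell)$-quadrics obtained in this way. By (iii), Lemma 3.1 applies. The resulting function $G$ is at most $\sup_jg_j$ on $\Omega\times K$. The quadrics based at $\nu$ give equality at $\mu=\nu$, so $G=\sup_jg_j$ on $U\times K$.

Now apply Theorem 3.1, with parameter space $P\times\mathbb R$ and constant $L_d$, to the function $G(\mu,x)-L_d^2\tau^2$. The substitution $\tau=\sqrt\varepsilon/L_d$ gives both assertions. ∎

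**Remark 3.2.** Assumption (ii) holds for twice continuously differentiable functions with
$$\nabla^2_{xx}g_j\ge4\alpha\,\mathrm{Id},\qquad\|\nabla^2_{\mu x}g_j\|\le N,\qquad\|\nabla^2_{\mu\mu}g_j\|\le N.$$
One may take $\beta=N/2+N^2/(4\alpha)$. By (3.4), the infimum of any Lipschitz objective over $D(0,\mu)$ is then locally Lipschitz in $\mu$, whether or not Lagrange multipliers exist.

**Example 3.1.** In $\mathbb R^2$, consider the two inequalities
$$\|x\pm(1,0)\|^2\le1+s(\mu).$$
When $s(\mu)\ge0$, the largest second coordinate of a solution is $\sqrt{s(\mu)}$.

- For $s(\mu)=\mu^2$, Theorem 3.2 applies on bounded intervals. At $\mu=0$ there is no Slater point, and the problem of maximizing $x_2$ has no Lagrange multiplier.
- For $s(\mu)=|\mu|$, only (ii) fails, and the solution set is not Lipschitz at $0$.
- For $s(\mu)=\mu$, the system is solvable only when $\mu\ge0$. This shows that the order $d^{-1/2}$ of the Lipschitz constant in (3.4) cannot be improved.

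## 4. Lipschitz and Hölder properties of the Minkowski difference and the scalarizing map

Until Theorem 4.2, $Y$ is a Hilbert space with unit sphere $\Sigma$. For a family $A(\mu)$ of nonempty bounded sets, write $h_A(\mu,u)=\sup_{y\in A(\mu)}\langle y,u\rangle$. If $A(\mu)$ is closed and convex, then
$$A(\mu)\dot-B(\mu)=\{t:\langle t,u\rangle\le h_A(\mu,u)-h_B(\mu,u)\text{ for all }u\in\Sigma\}.\tag{4.1}$$

**Definition 4.1.** A family $A(\mu)$, $\mu\in\Omega$, of nonempty closed bounded convex sets is a *$C^{1,1}$ family with constants $N,\ell>0$* if $h_A$ is differentiable on $\Omega\times(Y\setminus\{0\})$ and, on $\Omega\times\Sigma$, its gradient is $N$-Lipschitz and $\|\nabla_\mu h_A\|\le\ell$.

The vector $\nabla_uh_A(\mu,u)$ is the support point of $A(\mu)$ in direction $u$. Its Lipschitz dependence on $u$ expresses strong convexity of $A(\mu)$; see [14]. Smoothly moving points and smoothly moving, uniformly nondegenerate ellipsoids are examples.

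Only the following one-sided property of $h_A-h_B$ will be needed.

**Definition 4.2.** Let $R,a,\ell>0$. A function $g:\Omega\times\Sigma\to\mathbb R$ is *$(R,a,\ell)$-semiconcave* if it is $\ell$-Lipschitz in $\mu$ and has the following property. For each $(\nu,u)\in\Omega\times\Sigma$ and $\eta>0$, there are $z\in Y$ and $\xi\in P$ such that $\|\xi\|\le\ell$, $\langle z,u\rangle\le g(\nu,u)+\eta$, and
$$g(\mu,w)\le\langle z,w\rangle+\langle\xi,\mu-\nu\rangle+\frac R2\|w-u\|^2+\frac a2\|\mu-\nu\|^2\tag{4.2}$$
for all $(\mu,w)\in\Omega\times\Sigma$.

The property is preserved by sums, with the constants added. It is also preserved by real-valued infima of families with common constants.

**Lemma 4.1.** *(a) If $A$ is a $C^{1,1}$ family with constants $N,\ell$, then $h_A$ and $-h_A$ are $(3N,2N,\ell)$-semiconcave.*

*(b) Let $B(\mu)=\{b_j(\mu):j\in J\}$ be nonempty and bounded. If $\|b_j'\|\le\ell$ and each derivative $b_j'$ is $N$-Lipschitz, then $-h_B$ is $(\ell,N+\ell,\ell)$-semiconcave.*

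*Proof.* (a) Put $z=\nabla_uh_A(\nu,u)$, $z_w=\nabla_uh_A(\nu,w)$ and $\xi=\nabla_\mu h_A(\nu,u)$. Since $\langle z_w-z,u\rangle\le0$,
$$0\le h_A(\nu,w)-\langle z,w\rangle=\langle z_w-z,w\rangle\le\langle z_w-z,w-u\rangle\le N\|w-u\|^2.$$
Taylor's formula in $\mu$ gives
$$|h_A(\mu,w)-h_A(\nu,w)-\langle\xi,\mu-\nu\rangle|\le N\|w-u\|\,\|\mu-\nu\|+\frac N2\|\mu-\nu\|^2.$$
The last expression is at most $\frac N2\|w-u\|^2+N\|\mu-\nu\|^2$. Adding the two estimates proves the assertion for both signs.

(b) For $g_j(\mu,w)=-\langle b_j(\mu),w\rangle$, take $z=-b_j(\nu)$ and $\xi=-b_j'(\nu)^*u$. The remainder in (4.2) is at most $\ell\|w-u\|\,\|\mu-\nu\|+\frac N2\|\mu-\nu\|^2$. Thus $g_j$ is $(\ell,N+\ell,\ell)$-semiconcave, and $-h_B=\inf_jg_j$. ∎

**Theorem 4.1.** *Let $A(\mu)$ and $B(\mu)$, $\mu\in\Omega$, be nonempty bounded subsets of the Hilbert space $Y$, with $A(\mu)$ closed and convex. Assume that*

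*(i) $h_A-h_B$ is $(R,a,\ell)$-semiconcave;*

*(ii) $D(\mu):=A(\mu)\dot-B(\mu)$ is nonempty for every $\mu\in\Omega$.*

*Put $L_d=\max\{\sqrt{\ell^2+Ra},\sqrt{2R\ell/d}\}$. Then, for $\mu,\mu'\in U$,*
$$\mathcal H(D(\mu),D(\mu'))\le L_d\|\mu-\mu'\|$$
*and*
$$|I(A(\mu),B(\mu))-I(A(\mu'),B(\mu'))|\le\frac{L_d}{r_e}\|\mu-\mu'\|.$$
*Every point of the graph of $D$ over $U$ lies on an $L_d$-Lipschitz selection on $U$.*

*Assumption (i) holds, with suitable constants, whenever $A$ is a $C^{1,1}$ family and $B$ is either a $C^{1,1}$ family or a family as in Lemma 4.1(b).*

*Proof.* Put $g=h_A-h_B$. Fix $\nu\in U$, $u\in\Sigma$ and $\eta>0$. Choose $z,\xi$ as in Definition 4.2, and set $c=z-Ru$. For $w\in\Sigma$,
$$\langle z,w\rangle+\frac R2\|w-u\|^2=\langle c,w\rangle+R.$$
Use (4.2) once at $\mu$, and once at $\nu$ together with the Lipschitz bound. This gives $g(\mu,w)\le\langle c,w\rangle+R+\delta(\mu)$, where
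$$\delta(\mu)=\min\Big\{\langle\xi,\mu-\nu\rangle+\frac a2\|\mu-\nu\|^2,\ \ell\|\mu-\nu\|\Big\}.$$
Notice that $|\delta(\mu)|\le\ell\|\mu-\nu\|$.

By (4.1), every $t\in D(\mu)$ satisfies $\|t-c\|\le R+\delta(\mu)$. Squaring gives
$$Q(\mu,t):=\|t-c\|^2-R^2-2R\langle\xi,\mu-\nu\rangle-(\ell^2+Ra)\|\mu-\nu\|^2\le0.$$
This is a $(\sqrt{\ell^2+Ra},2R\ell)$-quadric based at $\nu$. Let $\mathcal Q$ be the family of all these quadrics. By (ii), Lemma 3.1 applies with $K=Y$. The resulting function $G$ is nonpositive on the graph of $D$.

Conversely, let $\nu\in U$ and $t\notin D(\nu)$. By (4.1), there are $u\in\Sigma$ and $\eta>0$ with $\langle t,u\rangle>g(\nu,u)+\eta$. For the corresponding quadric we have $\langle t-c,u\rangle>R$, and hence $G(\nu,t)>0$. Thus $D(\nu)=\{t:G(\nu,t)\le0\}$ for all $\nu\in U$.

Theorem 3.1 now gives the estimate for $D$ and the selections. The estimate for $I$ follows from (2.1). The final assertion follows from Lemma 4.1. ∎

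The next example shows that nonemptiness and smooth motion do not suffice when the sets have flat faces.

**Example 4.1.** Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$ and $s(\mu)=\mu^2/(1+\mu^2)$. Put
$$A(\mu)=\{y:|y_1|\le1,\ 0\le y_2\le1+s(\mu)y_1\},\qquad B=\{0\}\times[2,3].$$
The vertices of $A(\mu)$ move smoothly, and
$$A(\mu)\dot-B=\{t:|t_1|\le1,\ -2\le t_2\le-2+s(\mu)t_1\}$$
is nonempty for every $\mu\in\mathbb R$. Nevertheless $I(A(0),B)=-1$, whereas $I(A(\mu),B)=0$ for $\mu\ne0$. In particular, the continuity statement recorded in [15, Proposition 3.7] needs an additional assumption.

We next determine how the exponent depends on convexity and smoothness. Only the first moving difference in each proof step is compared at midpoints, so no Hilbert structure is needed.

**Theorem 4.2.** *Let $P$ and $Y$ be normed spaces, let $\Omega\subset P$ be open and convex, and let $1\le k\le2\le p$.*

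*(a) Let $A\subset Y$ be closed, bounded and convex. Suppose that, for some $\alpha>0$,*
$$\frac{y+y'}2+\alpha\|y-y'\|^p\,\mathbb B\subset A\qquad(y,y'\in A).\tag{4.3}$$
*Let $B(\mu)=\{b_j(\mu):j\in J\}$ with $J\ne\varnothing$, where each $b_j$ is $\ell$-Lipschitz and, for some $\beta>0$ independent of $j$,*
$$\Big\|b_j(\mu_{1/2})-\frac{b_j(\mu_0)+b_j(\mu_1)}2\Big\|\le\beta\|\mu_1-\mu_0\|^k.$$
*Assume that $D(\mu)=A\dot-B(\mu)$ is nonempty on $\Omega$. If the closed balls of radius $r$ about $\mu$ and $\mu'$ lie in $\Omega$, and $\|\mu-\mu'\|\le r$, then*
$$\mathcal H(D(\mu),D(\mu'))\le c\,\|\mu-\mu'\|^{k/p}.$$
*The constant $c$ depends only on $\alpha,\beta,\ell,k,p,r$ and $\operatorname{diam}A$.*

*(b) Let $Y$ be strictly convex and $A=\mathbb B$. For unit vectors $b$ and $\mu\in(-1,1)$, put $D_b(\mu)=A\dot-\{\pm(1-|\mu|^k)b\}$. Suppose that there are $c>0$ and $r\in(0,1)$ such that $\mathcal H(D_b(\mu),D_b(0))\le c|\mu|^{k/p}$ for all unit $b$ and $|\mu|\le r$. Then (4.3) holds for some $\alpha>0$.*

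*Proof.* (a) Fix $t_0\in D(\mu)$ and a unit vector $v\in P$. Put
$$\delta(s)=\operatorname{dist}(t_0,D(\mu+sv)),\qquad0<s\le r.$$
Comparing $t_0+b_j(\mu)$ with $t_1+b_j(\mu+sv)$ for $t_1\in D(\mu+sv)$ shows that $\delta(s)\le\operatorname{diam}A+\ell r$.

Take $t_1\in D(\mu+sv)$, and write
$$\bar t=\frac{t_0+t_1}2,\qquad\bar\mu=\mu+\frac s2v,\qquad\eta=\beta s^k,\qquad\omega=(\eta/\alpha)^{1/p}.$$
For each $j$, the points $t_0+b_j(\mu)$ and $t_1+b_j(\mu+sv)$ lie in $A$. Their distance is at least $\|t_1-t_0\|-\ell s$. Their midpoint $y_j$ is within $\eta$ of $\bar t+b_j(\bar\mu)$. Hence (4.3) gives
$$\|t_1-t_0\|\ge\ell s+\omega\quad\Longrightarrow\quad\bar t\in D(\bar\mu).$$

In every case, $\operatorname{dist}(\bar t,D(\bar\mu))\le\eta+\omega$. Indeed, suppose that $t'\in D(\bar\mu)$ and $\|t'-\bar t\|\ge\eta+\omega$. Then the points $y_j$ and $t'+b_j(\bar\mu)$ of $A$ are at least $\omega$ apart. By (4.3), $(t'+\bar t)/2\in D(\bar\mu)$. We can repeat this halving until the distance from $\bar t$ is less than $\eta+\omega$.

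Letting $\|t_1-t_0\|$ approach $\delta(s)$, we obtain
$$\delta(s/2)\le\max\Big\{\frac{\delta(s)}2,\ \frac{\ell s}2+\frac{3\omega}2+\eta\Big\}.$$
Put $\gamma=k/p\le1$. For $s\le r$, the second entry is at most $c_0(s/2)^\gamma$, where $c_0$ depends only on the listed constants. Therefore
$$\frac{\delta(s/2)}{(s/2)^\gamma}\le\max\Big\{\frac{\delta(s)}{s^\gamma},\ c_0\Big\}.$$
Given $s\le r$, choose $n\ge0$ with $r/2<2^ns\le r$ and iterate. This yields
$$\delta(s)\le s^\gamma\max\{c_0,\ (2/r)^\gamma(\operatorname{diam}A+\ell r)\}.$$
Interchanging $\mu$ and $\mu'$ proves (a).

(b) Strict convexity gives $D_b(0)=\{0\}$. Let $y,y'\in\mathbb B$, and put $\delta=1-\|y+y'\|/2$.

If $0<\delta\le r^k$, choose $b=(y+y')/\|y+y'\|$ and $\mu=\delta^{1/k}$. Then $(y-y')/2\in D_b(\mu)$, so $\|y-y'\|^p\le(2c)^p\delta$. If $\delta=0$, then $y=y'$. If $\delta>r^k$, then $\|y-y'\|^p\le2^pr^{-k}\delta$. These three cases give (4.3). ∎

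**Remark 4.1.** The two-point families in (b) satisfy the assumptions on $B$ in (a), uniformly in $b$. In the plane with the $\ell_p$ norm, the unit ball satisfies (4.3). For $b=(1,0)$ we have $D_b(0)=\{0\}$ and $(0,|\mu|^{k/p})\in D_b(\mu)$. Thus the exponent $k/p$ is sharp for all admissible $k$ and $p$. The case $k=1$, $p=2$ gives the exponent $1/2$ familiar from [2].

## 5. Lipschitz properties of approximate solution maps

Consider the parametric problem
$$\min\nolimits_C F(x,\mu)\quad\text{subject to }x\in K(\kappa),$$
where $\kappa$ ranges over a subset of a normed space. Throughout this section, the values of $F$ are nonempty, closed, bounded and convex. We write $S(\varepsilon,\kappa,\mu)$, $S^w(\varepsilon,\kappa,\mu)$ and $\psi(x,\kappa,\mu)$ for the objects of Section 2.

In the first two statements, $X$ and $Y$ may be arbitrary normed spaces.

**Lemma 5.1.** *Let $K\subset X$ be convex with diameter at most $\rho$, and let $F$ be $m_2$-convex on $K$. If $\varepsilon>0$, $\delta\ge0$ and $\psi(x)\le\varepsilon+\delta$, then*
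$$\operatorname{dist}(x,S(\varepsilon))\le\rho\,\delta/\varepsilon.$$

*Proof.* By (2.3), we may assume that $s:=\psi(x)\ge\varepsilon$. Choose $s'\in(s-\varepsilon,s)$ and $y\in K$ with $F(y)+s'e\preceq F(x)$. Put $x_\theta=(1-\theta)x+\theta y$. Since $F(x)$ is convex,
$$F(x_\theta)\preceq(1-\theta)F(x)+\theta F(y)\preceq F(x)-\theta s'e.$$
Transitivity gives $\psi(x_\theta)\le s-\theta s'$. Hence $x_\theta\in S(\varepsilon)$ whenever $(s-\varepsilon)/s'<\theta\le1$. Letting $s'\uparrow s$ yields
$$\operatorname{dist}(x,S(\varepsilon))\le\rho\,\frac{s-\varepsilon}{s}\le\frac{\rho\delta}{\varepsilon}.\qquad∎$$

**Proposition 5.1.** *Assume that, for all $\kappa$ and all $\mu\in U$:*

*(i) $K(\kappa)$ is nonempty and convex with diameter at most $\rho$, the map $F(\cdot,\mu)$ is $m_2$-convex on $K(\kappa)$, and $\psi(\cdot,\kappa,\mu)$ is finite;*

*(ii) for every $\kappa'$ and $x\in K(\kappa)$, there is $x'\in K(\kappa')$ such that*
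$$\|x-x'\|\le q\|\kappa-\kappa'\|,\qquad G_e(F(x,\mu),F(x',\mu))\le Mq\|\kappa-\kappa'\|;$$

*(iii) for $x,y\in K(\kappa)$, the function $I(F(y,\cdot),F(x,\cdot))$ is either identically $+\infty$ or $L_0$-Lipschitz on $U$.*

*Then, for $\varepsilon_1,\varepsilon_2\ge\varepsilon_*>0$, all $\kappa_1,\kappa_2$, and $\mu_1,\mu_2\in U$,*
$$\mathcal H\big(S^w(\varepsilon_1,\kappa_1,\mu_1),S^w(\varepsilon_2,\kappa_2,\mu_2)\big)\le\frac\rho{\varepsilon_*}|\varepsilon_1-\varepsilon_2|+\Big(q+\frac{2\rho qM}{\varepsilon_*}\Big)\|\kappa_1-\kappa_2\|+\frac{\rho L_0}{\varepsilon_*}\|\mu_1-\mu_2\|.\tag{5.1}$$
*The same estimate holds for $S$.*

*Proof.* The solution sets are nonempty by Lemma 5.1. Let $x_1\in S^w(\varepsilon_1,\kappa_1,\mu_1)$, and choose $x_2\in K(\kappa_2)$ by (ii) at $\mu_1$. For any $y_2\in K(\kappa_2)$, choose $y_1\in K(\kappa_1)$ in the same way. By (2.2),
$$-\varepsilon_1\le I(F(y_1,\mu_1),F(x_1,\mu_1))\le I(F(y_2,\mu_1),F(x_2,\mu_1))+2Mq\|\kappa_1-\kappa_2\|.$$
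Together with (iii), this gives $\psi(x_2,\kappa_2,\mu_2)\le\varepsilon_2+\delta$, where
$$\delta=|\varepsilon_1-\varepsilon_2|+2Mq\|\kappa_1-\kappa_2\|+L_0\|\mu_1-\mu_2\|.$$
By Lemma 5.1, the distance from $x_1$ to $S(\varepsilon_2,\kappa_2,\mu_2)$ is at most $q\|\kappa_1-\kappa_2\|+\rho\delta/\varepsilon_*$. Interchange the indices and use $S\subset S^w$. ∎

**Remark 5.1.** Estimate (5.1) has the form stated in [15, Theorem 5.6] for objectives whose values are translates. The argument there uses concavity of $I(A,F(\cdot))$ for $m_2$-convex $F$, which can fail. For $C=\mathbb R^2_+$, $e=(1,1)$ and $F(x)=\{(x,1-x)\}$, one has $I(\{0\},F(x))=\max\{-x,x-1\}$. Lemma 5.1 replaces that step.

For values that change shape, the difficult assumption is (iii). Theorem 4.1 supplies it.

**Theorem 5.1.** *Let $Y$ be a Hilbert space. Assume (i) and (ii) of Proposition 5.1, and suppose that*

*(a) each $F(x,\cdot)$ is a $C^{1,1}$ family on $\Omega$, with constants $N,\ell$ independent of $x$;*

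*(b) for every $\kappa$ and all $x,y\in K(\kappa)$, the set $F(y,\mu)\dot-F(x,\mu)$ is nonempty either for all $\mu\in\Omega$ or for none.*

*Then (5.1) holds for both $S^w$ and $S$, with*
$$L_0=\frac1{r_e}\max\Big\{\sqrt{4\ell^2+24N^2},\ \sqrt{24N\ell/d}\Big\}.$$

*Proof.* By Lemma 4.1, the difference of the support functions of $F(y,\cdot)$ and $F(x,\cdot)$ is $(6N,4N,2\ell)$-semiconcave. If the Minkowski differences are nonempty, Theorem 4.1 shows that their scalarization is $L_0$-Lipschitz on $U$. Otherwise the scalarization is identically $+\infty$. Apply Proposition 5.1. ∎

Assumption (ii) of Proposition 5.1 is automatic for a fixed feasible set. Finiteness of $\psi$ is automatic when $F(\cdot,\mu)$ has bounded range.

**Example 5.1.** Let $K=[0,1]$, $\Omega=(-1,1)$ and $C=\mathbb R^2_+$. Let $f:\mathbb R^2\to\mathbb R^2$ be smooth, with components convex in the first variable. Put
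$$F(x,\mu)=f(x,\mu)+\big\{\big(\sqrt{1+\mu^2x}\,y_1,\ \sqrt{1+x}\,y_2\big):y\in\mathbb B\big\}.$$
The support function of the ellipse is smooth in $(x,\mu)$ and concave in $x$, so $F(\cdot,\mu)$ is $m_2$-convex. For every $\mu$, the difference $F(y,\mu)\dot-F(x,\mu)$ is nonempty exactly when $y\ge x$. Thus Theorem 5.1 applies. Values at distinct decisions are never translates, and at $\mu=0$ every nonempty difference is a single point.

**Example 5.2.** Assumption (b) cannot be omitted. Let $K=[0,1]$, $\Omega=(-1,1)$, $C=\mathbb R_+$, $e=1$ and
$$F(x,\mu)=[x,\ x+1+\mu x].$$
Then $I(F(y,\mu),F(x,\mu))$ equals $y-x$ if $\mu(y-x)\ge0$, and equals $+\infty$ otherwise. For $0<\varepsilon<1$, the weak solution set is $[0,\varepsilon]$ when $\mu\le0$, and $[0,1]$ when $\mu>0$.

The same jump occurs for the fixed objective $F(x_1,x_2)=[x_1,x_1+1+x_2]$ on the segments $K(\kappa)=\{(s,\kappa s):0\le s\le1\}$, $|\kappa|<1$. Hence assumption (ii) of Proposition 5.1 cannot be replaced by Lipschitz continuity of $K$ alone.

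Our last theorem needs neither comparability nor strongly convex values. It assumes strong convexity in the decision instead. Let $X$ and $Y$ be Hilbert spaces, and let $K\subset X$ be a fixed nonempty closed bounded convex set. We omit $\kappa$ from the notation. For constants $\alpha,\beta,\gamma,\ell>0$, consider the following hypotheses, in which $\vartheta=\theta(1-\theta)$.

**(H1)** With respect to $\mathcal H$, the map $F$ is continuous in $x$ and $\ell$-Lipschitz in $\mu$ on $K\times\Omega$.

**(H2)** For all $x_0,x_1\in K$, $\mu_0,\mu_1\in\Omega$ and $\theta\in[0,1]$,
$$F(x_\theta,\mu_\theta)+\beta\vartheta\|\mu_1-\mu_0\|^2\mathbb B\ \preceq\ (1-\theta)F(x_0,\mu_0)+\theta F(x_1,\mu_1)+\alpha\vartheta\|x_1-x_0\|^2\mathbb B.$$

**(H3)** For all $x\in K$, $\mu_0,\mu_1\in\Omega$ and $\theta\in[0,1]$,
$$(1-\theta)F(x,\mu_0)+\theta F(x,\mu_1)+\gamma\vartheta\|\mu_1-\mu_0\|^2\mathbb B\ \preceq\ F(x,\mu_\theta).$$

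As in Remark 3.2, these hypotheses hold if the support function of $F(x,\mu)$ is strongly concave in $x$ and has bounded continuous first and second derivatives in $(x,\mu)$, uniformly over unit directions.

**Theorem 5.2.** *Under (H1)–(H3), for all $\varepsilon,\varepsilon'\ge0$ and $\mu,\mu'\in U$,*
$$\mathcal H\big(S^w(\varepsilon,\mu),S^w(\varepsilon',\mu')\big)^2\le\frac{\max\{\beta+\gamma,\,2\ell/d\}}\alpha\,\|\mu-\mu'\|^2+\frac{\|e\|}\alpha\big(\sqrt\varepsilon-\sqrt{\varepsilon'}\big)^2.\tag{5.2}$$
*The same estimate holds for $S$. Through every point of the graph of $S^w$ over $[0,\infty)\times U$ there passes a selection of $S^w$ on $[0,\infty)\times U$ satisfying (5.2).*

*Proof.* The proof has three steps. We write $h_A$ for the support function of a set $A$, restricted to $\Sigma$.

*Step 1: scalar problems.* Let $\mathcal V$ be the space of bounded real functions on $\Sigma$, with the supremum norm. Consider a positive linear functional $m$ on $\mathcal V$ with $m(1)=1$. Define $b_m\in Y$ by $\langle b_m,y\rangle=m(\langle y,\cdot\rangle)$, so that $\|b_m\|\le1$. Call $m$ *admissible* if $\langle b_m,c\rangle\le0$ for all $c\in C$.

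For admissible $m$, the functional $A\mapsto-m(h_A)$ is additive, positively homogeneous, and $1$-Lipschitz for $\mathcal H$. Its value at $\mathbb B$ is $-1$. It is also increasing for $\preceq$, since $B-c\subset A$ implies $h_B-\langle c,\cdot\rangle\le h_A$. Put
$$f_m(x,\mu)=-m(h_{F(x,\mu)}),\qquad v_m(\mu)=\min_{x\in K}f_m(x,\mu),\qquad w_m=-\langle b_m,e\rangle\in[0,\|e\|].$$
By (H2), $f_m-\alpha\|x\|^2+\beta\|\mu\|^2$ is convex. In particular, the minimum is attained at a unique point. By (H3), $f_m(x,\cdot)-\gamma\|\cdot\|^2$ is concave for each $x$, and hence so is $v_m-\gamma\|\cdot\|^2$.

Therefore the single function $g_m=f_m-v_m$ satisfies the assumptions of Theorem 3.2, with constants $\alpha$, $\beta+\gamma$ and $2\ell$.

*Step 2: representation of the solution set.* We claim that
$$S^w(\varepsilon,\mu)=\bigcup_{m\text{ admissible}}\{x\in K:g_m(x,\mu)\le w_m\varepsilon\}.\tag{5.3}$$
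We suppress $\mu$ in this step.

Suppose that $g_m(x)\le w_m\varepsilon$ and $x\notin S^w(\varepsilon)$. Then $F(x)-\varepsilon e-c\subset F(y)$ for some $y\in K$ and $c\in\operatorname{int}C$. It follows that
$$v_m\le f_m(y)\le f_m(x)-\varepsilon w_m+\langle b_m,c\rangle\le v_m+\langle b_m,c\rangle.$$
Since $c$ is interior and $m$ is admissible, this forces $b_m=0$. Thus $w_m=0$, and both $x$ and $y$ minimize $f_m$. Hence $x=y$. Remark 2.1 then gives $\varepsilon e+c=0$, which is impossible.

Conversely, let $x\in S^w(\varepsilon)$. Let $\mathcal W$ consist of the functions in $\mathcal V$ that are bounded above by
$$h_{F(y)}-h_{F(x)}+\langle\varepsilon e+c,\cdot\rangle$$
for some $y\in K$ and $c\in\operatorname{int}C$. By (H2), $F$ is $m_2$-convex, so $\mathcal W$ is convex. It has nonempty interior, and $0\notin\mathcal W$ because $x\in S^w(\varepsilon)$.

Choose a nonzero continuous linear functional $m$ that is nonpositive on $\mathcal W$. Subtracting a nonnegative function preserves membership in $\mathcal W$, so $m$ is positive. Normalize it by $m(1)=1$. Then
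$$f_m(x)-f_m(y)-\varepsilon w_m+\langle b_m,c\rangle\le0\qquad(y\in K,\ c\in\operatorname{int}C).$$
Scaling $c$ to infinity shows that $m$ is admissible. Letting $c\to0$ gives $g_m(x)\le w_m\varepsilon$. This proves (5.3).

*Step 3: conclusion.* Given a point of the graph of $S^w$, choose $m$ by (5.3). Theorem 3.2 provides a selection $T$ of the sets $\{g_m(\cdot,\mu)\le\eta\}$, $\eta\ge0$, through the corresponding point. By (5.3), the map $(\varepsilon,\mu)\mapsto T(w_m\varepsilon,\mu)$ is a selection of $S^w$. Since $w_m\le\|e\|$, it satisfies (5.2). The estimate for the sets $S^w$ follows.

For $\varepsilon>0$, Lemma 5.1 with $\delta=0$ shows that $S(\varepsilon,\mu)$ is dense in $S^w(\varepsilon,\mu)$. For $\varepsilon=0$, each $x\in S^w(0,\mu)$ is the unique minimizer of some $f_m(\cdot,\mu)$. Thus $F(y,\mu)\preceq F(x,\mu)$ implies $y=x$, and $S(0,\mu)=S^w(0,\mu)$. Hence (5.2) also holds for $S$. ∎

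**Example 5.3.** Let $K=[-1,1]$, $C=\mathbb R_+$, $e=1$ and $F(x,\mu)=(1-x^2)[-1,1]$. Hypotheses (H1)–(H3) hold with $\alpha=1$, and $\psi(x)=x^2$. Thus $S^w(\varepsilon,\mu)=[-\sqrt\varepsilon,\sqrt\varepsilon]$ for $0\le\varepsilon\le1$. The tolerance term in (5.2) is attained, including its constant.

## 6. Conclusions

For uniformly strongly convex systems with uniform first- and second-order bounds in the parameter, solvability on an open set can replace a constraint qualification. In Hilbert spaces it yields Lipschitz solution sets and Lipschitz selections with dimension-free constants. The same principle gives local Lipschitz continuity of Minkowski differences of $C^{1,1}$ families, and of their scalarization, even when the differences have empty interior.

Under the hypotheses of Theorems 5.1 and 5.2, this extends the quantitative stability theory of the $m_2$-order to objectives whose values change shape. The estimate that is uniform down to exact solutions has been proved for a fixed feasible set only. Example 5.2 shows that convexity and smoothness of the objective alone do not give continuity of the approximate solution maps.
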